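\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bs}{\boldsymbol}
\newcommand{\Ga}{\mathcal{G}^{(a)}}
\newcommand{\Gb}{\mathcal{G}^{(b)}}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}
\title{On the Number of Nash Equilibria in the Two-User, Two-Channel Interference Game: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two selfish transmitters split their power between two parallel Gaussian channels, and each receiver treats interference as noise. Rose, Perlaza and Debbah showed that this game has one, two, three or infinitely many pure Nash equilibria (NE), and almost surely one or three under Rayleigh fading. We give a short proof which uses no figure, no enumeration of the positions of the best-response curves and no fixed-point theorem. The composition of the two best responses is a single affine map clipped to a single interval. If this interval is a point, the NE is unique; otherwise, two signs at its endpoints give the number of NE. The count is exact whenever the direct gains are non-zero. It yields the known uniqueness criterion and corrects it on a set of probability zero. When each transmitter must select one channel, the same description of the best responses gives one or two NE, provided that no player faces a tie.\\
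Keywords: Interference Channel, Nash Equilibrium, Power Allocation, Channel Selection, Water-Filling.
\end{abstract}

\section{Introduction}\label{SecIntro}
This article is concerned with the number of stable operating points of two radio links which share two frequency bands and do not cooperate. In the power allocation (PA) game, each transmitter divides its power between the bands so as to maximize its own spectral efficiency. In the channel selection (CS) game, it must put all of its power on one band. In both cases, the question is how many Nash equilibria (NE) in pure strategies the game has.

The PA game is the smallest case of the water-filling game of Yu, Ginis and Cioffi \cite{Yu}. Existence of an NE is usually deduced from Rosen's theorem \cite{Rosen}, and sufficient conditions for uniqueness are available in much greater generality \cite{Scutari}. The exact count is due to Rose, Perlaza and Debbah \cite[Th.~4, Cor.~5]{Rose}, who also give a uniqueness criterion \cite[Th.~6]{Rose}. They follow Belmega, Djeumou and Lasaulce, who obtained the same count for a relay channel \cite{Belmega09}, \cite[Th.~3.3]{Belmega}. These are the closest works, and both intersect two piecewise affine curves in the unit square. In \cite{Rose}, five configurations are read from a figure. In \cite[App.~B]{Belmega}, the analysis branches on the relative position of two lines and then on the signs of several boundary quantities. The CS game is treated in \cite{Rose} by an exhaustive search.

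The cases in these proofs arise because each player clips an affine function to $[0,1]$, so that there are two clippings to keep track of. Here, the two are merged into one before any counting is done. Assuming non-zero direct gains, the contributions are the following. $(i)$~One identity reduces the PA game to a sign condition on one affine function of one variable (Lemma~\ref{LemReduction}). $(ii)$~Existence and the exact number of NE follow in a few lines (Theorems~\ref{ThExist} and~\ref{ThCount}), and so does the almost sure statement under Rayleigh fading (Corollary~\ref{CorGeneric}). $(iii)$~The uniqueness criterion of \cite{Rose} is obtained in a form which also covers the degenerate channels (Theorem~\ref{ThUnique}). $(iv)$~The CS game is shown, without a search, to have an NE, and to have at most two in the absence of ties.

The tools are standard. The best-response formula appears in \cite{Rose,Belmega}, and the view of water-filling as a projection is that of Scutari, Palomar and Barbarossa \cite{Scutari}. Composing two decreasing best responses is a classical device in duopoly theory, see e.g.\ \cite{Vives}. That monotone maps commute with clipping is folklore. What is offered here is their combination into a proof of the count, for which no external result on games is needed.

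Sec.~\ref{SecModel} and~\ref{SecGame} fix the model and the two games. Sec.~\ref{SecPA} treats the PA game and Sec.~\ref{SecCS} the CS game. Sec.~\ref{SecNum} lists explicit channels which realize each count, and Sec.~\ref{SecConc} concludes.

\section{System Model}\label{SecModel}
The model is that of \cite{Rose}. The links are indexed by $k\in\{1,2\}$, with $-k$ denoting the other link, and the channels by $s\in\{1,2\}$. Transmitter $k$ has a power budget $p_{k,\max}>0$ and reaches receiver $j$ on channel $s$ through the coefficient $h_{j,k}^{(s)}$. With noise power $(\sigma_j^{(s)})^2>0$, the normalized gains are
\[
g_{j,k}^{(s)}=p_{k,\max}\,|h_{j,k}^{(s)}|^2/(\sigma_j^{(s)})^2 ,
\]
and $\bs g$ is the vector of all eight. The direct gains $g_{k,k}^{(s)}$ are assumed to be positive, while the cross gains may vanish.

A link's spectral efficiency increases strictly with its own powers, so a best response spends the whole budget. Let $\alpha_k$ be the fraction spent on channel $1$. When interference is treated as noise, link $k$ obtains
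\begin{equation}\label{EqU}
u_k=\log_2\Big(1+\frac{\alpha_k}{n_k^{(1)}}\Big)+\log_2\Big(1+\frac{1-\alpha_k}{n_k^{(2)}}\Big),
\end{equation}
where
\[
n_k^{(1)}=\frac{1+\alpha_{-k}\,g_{k,-k}^{(1)}}{g_{k,k}^{(1)}},\quad
n_k^{(2)}=\frac{1+(1-\alpha_{-k})\,g_{k,-k}^{(2)}}{g_{k,k}^{(2)}} .
\]

Open intervals are written $]a,b[$. In all probabilistic statements, $\bs g$ is assumed to have a density which is positive on $]0,\infty[^8$, as it does under independent Rayleigh fading. Non-empty open subsets of $]0,\infty[^8$ then have positive probability, and a rational function of $\bs g$ which is not identically zero vanishes with probability zero.

\section{Normal-Form Game Formulation}\label{SecGame}
The players are the two transmitters, with utilities \eqref{EqU}. Player $k$ chooses $\alpha_k\in[0,1]$ in the PA game $\Ga$, and $\alpha_k\in\{0,1\}$ in the CS game $\Gb$.

\begin{definition}[Pure Nash Equilibrium]
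An action of player $k$ is a best response to $\alpha_{-k}$ if it maximizes $u_k$ over the actions of that player. A pair $(\alpha_1,\alpha_2)$ is an NE if each entry is a best response to the other.
\end{definition}

For $x\in\mathbb R$, define the \emph{target} $t_k(x)=c_kx+d_k$, where
\begin{align*}
c_k&=-\frac12\bigg(\frac{g_{k,-k}^{(1)}}{g_{k,k}^{(1)}}+\frac{g_{k,-k}^{(2)}}{g_{k,k}^{(2)}}\bigg)\leqslant 0,\\
d_k&=\frac12\bigg(1+\frac{1+g_{k,-k}^{(2)}}{g_{k,k}^{(2)}}-\frac{1}{g_{k,k}^{(1)}}\bigg).
\end{align*}

\begin{lemma}[Best Responses]\label{LemBR}
In both games, the best responses of player $k$ are its actions nearest to $t_k(\alpha_{-k})$.
\end{lemma}

Indeed, \eqref{EqU} gives
\[
n_k^{(1)}n_k^{(2)}\,2^{u_k}=\big(n_k^{(1)}+\alpha_k\big)\big(n_k^{(2)}+1-\alpha_k\big).
\]
As a function of $\alpha_k$, this is a concave parabola with its axis at $\frac12\big(1+n_k^{(2)}-n_k^{(1)}\big)=t_k(\alpha_{-k})$. \eop

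The channels excluded in Sec.~\ref{SecModel} are trivial. A player with a zero direct gain has a dominant action, so both games have an NE. In $\Ga$, there are infinitely many if both direct gains of some player vanish. Otherwise, both best responses are single-valued and one is constant, so there is exactly one.

\section{The Power Allocation Game}\label{SecPA}
Let $\Pi_I(x)$ be the point of the closed interval $I$ nearest to $x$, and let $\Pi=\Pi_{[0,1]}$. By Lemma~\ref{LemBR}, the best response of player $k$ is $f_k=\Pi\circ t_k$, a non-increasing function defined on all of $\mathbb R$. Put
\[
L=f_1(1),\quad U=f_1(0),\quad \phi(x)=t_1(t_2(x))-x .
\]
Then $0\leqslant L\leqslant U\leqslant1$, and $\phi$ is affine.

\begin{lemma}[Reduction to One Variable]\label{LemReduction}
The NE of $\Ga$ are the pairs $(x,f_2(x))$ such that $x\in[L,U]$ and
\begin{equation}\label{EqSign}
\begin{cases}
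\phi(x)\leqslant0 & \text{unless } x=U,\\
\phi(x)\geqslant0 & \text{unless } x=L.
\end{cases}
\end{equation}
\end{lemma}

The NE are the pairs $(x,f_2(x))$ with $x=f_1(f_2(x))$. Since $f_1$ is non-increasing, clipping its argument to $[0,1]$ is the same as clipping its value to $[f_1(1),f_1(0)]=[L,U]$. Thus,
\begin{equation}\label{EqKey}
f_1\circ\Pi=\Pi_{[L,U]}\circ\Pi\circ t_1=\Pi_{[L,U]}\circ t_1 ,
\end{equation}
where the last step uses $[L,U]\subseteq[0,1]$. Evaluating \eqref{EqKey} at $t_2(x)$ turns $x=f_1(f_2(x))$ into
\[
x=\Pi_{[L,U]}\big(x+\phi(x)\big).
\]
This says that $x\in[L,U]$, that $\phi(x)$ can be positive only if $x=U$, and that it can be negative only if $x=L$. \eop

In the following, a \emph{solution} is a point of $[L,U]$ which satisfies \eqref{EqSign}.

\subsection{Existence of the NE}

\begin{theorem}[Existence in the PA Game]\label{ThExist}
For every $\bs g$, the game $\Ga$ has an NE.
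\end{theorem}

If $\phi(L)\leqslant0$, then $L$ is a solution, and if $\phi(U)\geqslant0$, then $U$ is one. Otherwise, $\phi$ changes sign on $[L,U]$ and its zero is a solution. \eop

\subsection{Multiplicity of the NE}

The main result is the following.

\begin{theorem}[Number of NE in the PA Game]\label{ThCount}
The game $\Ga$ has exactly one NE unless
\begin{equation}\label{EqMulti}
L<U\quad\text{and}\quad\phi(L)\leqslant0\leqslant\phi(U).
\end{equation}
If \eqref{EqMulti} holds, it has three, two or infinitely many NE according as neither, exactly one or both of $\phi(L)$ and $\phi(U)$ vanish. Each of the four counts occurs.
\end{theorem}

Suppose that $x<x'$ are two solutions. Then $x\neq U$ and $x'\neq L$, so \eqref{EqSign} gives $\phi(x)\leqslant0\leqslant\phi(x')$. The affine function $\phi$ is therefore non-decreasing, and \eqref{EqMulti} follows. With Theorem~\ref{ThExist}, this proves the first claim.

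If \eqref{EqMulti} holds, then $L$ and $U$ are solutions, and the other solutions are the zeros of $\phi$ in $]L,U[$. There is one such zero if $\phi$ vanishes at neither endpoint, and none if it vanishes at exactly one. If it vanishes at both, every point is a zero. Rows 1--4 of Table~\ref{Tab} realize the four counts. \eop

\begin{corollary}[Random Channels]\label{CorGeneric}
Almost surely, $\Ga$ has one or three NE. Both counts have positive probability.
\end{corollary}

Any other count requires $\phi(L)\phi(U)=0$. Since $L$ and $U$ belong to $\{0,1,t_1(0),t_1(1)\}$, it requires
\[
\phi(0)\,\phi(1)\,\phi(t_1(0))\,\phi(t_1(1))=0 .
\]
The left side is a rational function of $\bs g$ which is non-zero in row 3 of Table~\ref{Tab}, so this event has probability zero. Moreover, $L$, $U$, $\phi(L)$ and $\phi(U)$ are continuous in $\bs g$. Hence $\phi(L)>0$ on a neighbourhood of row 1, which gives one NE, and $\phi(L)<0<\phi(U)$ on a neighbourhood of row 3, which gives three. \eop

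This completes the proof of \cite[Th.~3, Th.~4, Cor.~5]{Rose}. Theorem~\ref{ThCount} already decides uniqueness, and it only remains to translate it into the terms of \cite[Th.~6]{Rose}. With $\rho_k^{(s)}=|h_{k,-k}^{(s)}|^2/|h_{k,k}^{(s)}|^2$, the slope of $\phi$ is $\lambda-1$, where
\[
\lambda=c_1c_2=\tfrac14\big(\rho_1^{(1)}+\rho_1^{(2)}\big)\big(\rho_2^{(1)}+\rho_2^{(2)}\big).
\]
Let $\gamma_k$ be the line $\alpha_k=t_k(\alpha_{-k})$. The common points of $\gamma_1$ and $\gamma_2$ are the points of $\gamma_1$ whose first coordinate is a zero of $\phi$. For $\lambda\neq1$ there is exactly one, denoted by $\bs\alpha^\dagger$. Finally, let $Q$ be the square $[0,1]^2$ with the two corners $(0,0)$ and $(1,1)$ removed.

\begin{theorem}[Uniqueness in the PA Game]\label{ThUnique}
The NE of $\Ga$ is unique if and only if
\begin{itemize}
\item[(a)] $\lambda<1$, or
\item[(b)] $\gamma_1$ and $\gamma_2$ have no common point in $Q$.
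\end{itemize}
Suppose that both conditions fail. If $\lambda=1$, there are infinitely many NE. If $\lambda>1$, there are three when $\bs\alpha^\dagger$ is interior to the square, and two when it is on the boundary.
\end{theorem}

Condition \eqref{EqMulti} says that $\lambda\geqslant1$, that $L<U$, and that $\phi$ has a zero in $[L,U]$. We may thus assume $\lambda\geqslant1$, so that $\gamma_1$ has negative slope. By the definition of $L$ and $U$,
\[
]L,U[\;=\;]0,1[\;\cap\;]t_1(1),t_1(0)[\,,
\]
which is the set of first coordinates of the points of $\gamma_1$ in the open square. A line of negative slope which enters the open square avoids $(0,0)$ and $(1,1)$. One which does not enter it can touch the closed square only at these corners. Hence $\gamma_1\cap Q$ is empty if $L=U$, and is the segment of $\gamma_1$ over $[L,U]$ if $L<U$. So \eqref{EqMulti} holds exactly when (b) fails.

In that case, $\lambda=1$ forces $\phi\equiv0$. For $\lambda>1$, the only zero $\alpha_1^\dagger$ of $\phi$ lies in $]L,U[$ exactly when $\bs\alpha^\dagger$ is interior. Theorem~\ref{ThCount} now gives the counts. \eop

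The criterion of \cite[Th.~6]{Rose} is that $\lambda<1$ or $\bs\alpha^\dagger\notin[0,1]^2$. It agrees with Theorem~\ref{ThUnique} unless $\lambda=1$, where $\bs\alpha^\dagger$ is undefined, or $\bs\alpha^\dagger$ is one of the two removed corners. These exceptions imply $(\lambda-1)\phi(0)\phi(1)=0$, which has probability zero, again by row 3. The criterion thus holds almost surely, which is the sense in which its necessity is argued in \cite{Rose}. Row 5 shows that it does not hold for every channel.

The reduction and the exact count use only that the targets are affine and non-increasing. They therefore also apply to the fixed-gain relay game of \cite[Th.~3.3]{Belmega}, whose best responses have the same form.

\section{Channel Selection Game}\label{SecCS}
For $x\in\{0,1\}$, let $r_k(x)=1$ if $t_k(x)\geqslant\frac12$, and $r_k(x)=0$ otherwise. By Lemma~\ref{LemBR}, $r_k(x)$ is a best response in $\Gb$. It is the only one unless $t_k(x)=\frac12$, which we call a \emph{tie}.

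\subsection{Existence of the NE}

\begin{theorem}[Existence in the CS Game]\label{ThCS}
For every $\bs g$, the game $\Gb$ has an NE.
\end{theorem}

Each $r_k$ is non-increasing on $\{0,1\}$, so it is either constant or the swap $x\mapsto1-x$. If one of them is constant, exactly one pair satisfies $\alpha_1=r_1(\alpha_2)$ and $\alpha_2=r_2(\alpha_1)$. If both are swaps, exactly the pairs $(0,1)$ and $(1,0)$ do. Every such pair is an NE. \eop

\subsection{Multiplicity of the NE}

\begin{corollary}[Number of NE in the CS Game]\label{CorCS}
Suppose that there is no tie, which is almost surely the case. Then $\Gb$ has two NE if $t_k(1)<\frac12<t_k(0)$ for both players, and one otherwise. Both counts have positive probability.
\end{corollary}

Without ties, the pairs found above are all the NE; this is the alternative between dominance and anti-coordination noted in \cite[Cor.~9]{Rose}. Each $t_k(x)-\frac12$ is a rational function of $\bs g$ which is non-zero in row 3 of Table~\ref{Tab}, so ties have probability zero. Rows 3 and 5 have no tie and give two NE and one NE, respectively. These counts persist on neighbourhoods. \eop

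\section{Numerical Results}\label{SecNum}
Table~\ref{Tab} lists the channels used above. All its entries are exact, and follow by substitution in the formulas for $c_k$ and $d_k$ and in \eqref{EqSign}. Rows 1--4 give one, two, three and infinitely many NE in $\Ga$. In row 5, $\lambda=4$ and $\bs\alpha^\dagger=(0,0)$ lies in the closed square, yet the NE is unique.

\begin{table*}[t]
\caption{Examples for the PA game. Both links have the same direct gains.}
\label{Tab}
\centering
\renewcommand{\arraystretch}{1.4}
$\begin{array}{|c|c|c|c|c|c|c|c|l|}\hline
\text{Row}&(g_{k,k}^{(1)},g_{k,k}^{(2)})&(g_{1,2}^{(1)},g_{1,2}^{(2)})&(g_{2,1}^{(1)},g_{2,1}^{(2)})&t_1(x)&t_2(x)&[L,U]&\phi(x)&\text{NE}\\ \hline
1&(1,1)&(\frac12,\frac12)&(\frac12,\frac12)&\frac34-\frac12x&\frac34-\frac12x&[\frac14,\frac34]&\frac38-\frac34x&(\frac12,\frac12)\\
2&(1,1)&(3,1)&(1,3)&1-2x&2-2x&[0,1]&3x-3&(0,1),\ (1,0)\\
3&(1,1)&(2,2)&(2,2)&\frac32-2x&\frac32-2x&[0,1]&3x-\frac32&(0,1),\ (\frac12,\frac12),\ (1,0)\\
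4&(1,1)&(1,1)&(1,1)&1-x&1-x&[0,1]&0&(x,1-x),\ 0\leqslant x\leqslant1\\
5&(\frac13,1)&(1,1)&(1,1)&-2x&-2x&[0,0]&3x&(0,0)\\ \hline
\end{array}$
\end{table*}

The hypothesis on ties in Corollary~\ref{CorCS} cannot be dropped, although it is not stated in \cite[Cor.~9]{Rose}. Let $g_{1,1}^{(1)}=g_{2,2}^{(1)}=2$ and let all other gains equal $1$. Then $t_k(0)=\frac54$ and $t_k(1)=\frac12$, so $(0,1)$, $(1,0)$ and $(1,1)$ are all NE of $\Gb$.

\section{Conclusions}\label{SecConc}
For two links sharing two channels with non-zero direct gains, identity \eqref{EqKey} replaces the intersection of two clipped lines by a sign condition on one affine function. The existence, the number and the uniqueness of the NE in the PA game are all read from this condition, degenerate cases included. The argument relies on there being two players with one-dimensional actions, and no claim is made for larger networks. The comparison of spectral efficiencies in \cite{Rose}, which rests on simulations, has not been revisited.

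\end{document}
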